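# Allocating Human Oversight When the AI Learns from It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Human labels bought to correct an AI system can also train it. Each task then becomes easier as labels accumulate, along a learning curve that is unknown in advance. We determine what this ignorance costs relative to an oracle that knows every curve. For large portfolios with reproducible curves of arbitrary shape, a randomized index policy asymptotically matches the oracle's mean squared error using $\beta^*\approx1.1777$ times its budget, where $\beta^*(2-e^{1/2-2/\beta^*})=2$. No policy, with any estimator, achieves a smaller factor. A deterministic variant achieves the factor $4/3$ without reproducibility and is efficient when the AI does not improve. The guarantees concern the actual error of the reported estimates, although the same labels train the AI, guide the allocation, and enter the estimates.

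## 1. Introduction

Prediction-powered inference estimates a mean by correcting cheap AI predictions with costly human labels (Angelopoulos et al. 2023a,b). The variance left after correction, called the rectification difficulty $A_q$, determines how many labels task $q$ needs. Ye, Lyu, and Tao (2026) show that not knowing these difficulties is almost free. With task weights $w_q$, label counts $n_q$, and budget $B$, their TRD-UCB policy brings the objective $\sum_q w_qA_q/n_q$ within $O(\ln B/B^2)$ of the Neyman oracle.

That conclusion rests on a frozen predictor. Those authors treat improving the AI and allocating labels as separate decisions, and they leave changing predictors to future work. Yet validation labels are also training data. Once the AI is fine-tuned on them, each difficulty becomes a curve $A_q(n_q)$, and the firm sees only the part it has paid for. A task that looks hard may be a few labels away from becoming easy. The allocation problem is no longer convex, and no confidence bound reveals the rest of the curve.

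We therefore ask: *how many more labels does a firm need than an oracle that knows how the AI will improve on every task?*

With many tasks, many labels per task, and reproducible learning curves, the worst-case answer is about 17.8%. The exact factor $\beta^*$ is the root in $(1,2)$ of
$$\beta\,\bigl(2-e^{1/2-2/\beta}\bigr)=2. \tag{1}$$
The root is unique because $2-2x-e^{1/2-2x}$ strictly decreases and changes sign on $[1/2,1]$.

**Our contributions.** First, we formulate oversight allocation with black-box learners. We assume no scaling law, no curvature condition, and no positive lower bound on difficulty. We identify the error attainable when the curves are known (Proposition 1).

Second, we develop the Precision-Clock policy. It replaces the term $A_q/n_q^2$ in the Neyman index by the reciprocal of the task's integrated precision, and it randomizes each task's weight once. It attains the factor $\beta^*$ (Theorem 1). A deterministic version attains $4/3$ even when the curves are random and depend arbitrarily on past estimation errors (Theorem 2). One policy can combine the factor $\beta^*$ with the factor 1 for frozen predictors (Corollary 1).

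Third, we prove matching lower bounds (Theorem 3). The factor $\beta^*$ is optimal among all policies and estimators. The factor $4/3$ is optimal for two tasks among policies that are efficient for frozen predictors. In particular, at equal budgets an excess error of order $1/B$ is unavoidable once the AI learns.

### 1.1 Related Literature

**Training and rectification.** The closest work on training is Ye, Zhao, and Wang (2025), who split the labels of one task between fine-tuning and rectification under a power-law learning curve. Zrnic and Candès (2024a) reuse labels through cross-fitting. Zrnic and Candès (2024b) update the predictor sequentially, and we use their martingale construction. Emmenegger et al. (2026) recalibrate predictions using data from other tasks. We study how to divide one budget among tasks with unknown curves.

**Adaptive allocation.** Carpentier et al. (2015), Aznag et al. (2025), Morikawa et al. (2026), and Ye, Lyu, and Tao (2026) learn the allocation of Neyman (1934) for fixed variances. In improving bandits, rewards instead grow with the number of pulls. With $k$ arms and concave reward curves, the optimal approximation factor there is of order $\sqrt k$ for long horizons (Blum and Ravichandran 2024, Li 2026). Our objective sums errors over all tasks, and its optimal budget factor stays bounded as tasks are added.

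**Online algorithms and adaptive inference.** Our analysis borrows several ideas:

- exponentially weighted random thresholds, from ski rental (Karlin et al. 1994);
- comparison with an oracle that has fewer resources (Kalyanasundaram and Pruhs 2000);
- Lagrangian bounds that inflate only one term (Jain and Vazirani 2001);
- inverse-standard-deviation weights (Luedtke and van der Laan 2016, Hadad et al. 2021);
- replacement of a random count by a nearby fixed one (Anscombe 1952).

To our knowledge, the integrated-precision index and the sharp factors are new.

**Organization of the paper.** Section 2 gives the model, Section 3 the policy and its guarantees, and Section 4 the lower bounds. Section 5 concludes. The appendix contains the remaining proofs.

## 2. Problem Formulation

### 2.1 Human Validation with a Learning AI

There are $Q$ tasks with independent data streams. Task $q$ produces i.i.d. pairs $(X_{q,i},Y_{q,i})$ and has estimand $\theta_q=\mathrm E Y_q$. Its weight $w_q$ and label cost $c_q$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge1$.

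A learner maps the first $j$ pairs of task $q$ to a predictor $f_{q,j}$, which we call a *checkpoint*. The map is arbitrary, and $f_{q,0}$ is the pretrained model. Randomized learners are covered by conditioning on their seeds. An instance is *frozen* if $f_{q,j}=f_{q,0}$ for all $q$ and $j$.

As in Ye, Lyu, and Tao (2026), AI queries are free, so the population mean of each checkpoint is known. We center each checkpoint to have mean zero. On buying label $i$ of task $q$, the firm observes $Y_{q,i}$ and the out-of-sample predictions $f_{q,j}(X_{q,i})$ for $j<i$. A policy buys labels adaptively, spends at most $B$, and reports estimates $\hat\theta_q$.

**Assumption 1.** Each variable $V=Y_q-\theta_q$, and each variable $V=f_{q,j}(X_q)$ given the training data, satisfies $\mathrm E e^{uV}\le e^{u^2/2}$ for all real $u$.

This covers labels and raw predictions in $[0,1]$, as well as standard Gaussian noise. It is in force throughout.

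### 2.2 Learning Curves and the Oracle

The *learning curve* of task $q$ is the best difficulty available after $s\ge0$ labels:
$$A_q(s)=\min_{j\le s}\ \min_{\lambda\in[0,1]}\mathrm{Var}\bigl(Y_q-\lambda f_{q,j}(X_q)\mid f_{q,j}\bigr)\in[0,1].$$
It is nonincreasing even if further training sometimes hurts.

Suppose that $j<i$ and $\lambda$ are chosen before label $i$. The rectified label $Y_{q,i}-\lambda f_{q,j}(X_{q,i})$ is then conditionally unbiased for $\theta_q$, and its smallest possible variance is $A_q(i-1)$. Inverse-variance weighting leads to the benchmark
$$\mathrm{Opt}(B)=\mathrm E\,\inf\left\{\sum_q \frac{w_q}{\int_0^{s_q}A_q(s)^{-1}\,ds}\ :\ s_q>0,\ \sum_q c_qs_q\le B\right\}, \tag{2}$$
with $1/0=\infty$ and $1/\infty=0$. If the curves are random, this oracle sees their realizations in advance.

For frozen instances, (2) is the Neyman value $(\sum_q\sqrt{w_qc_qA_q})^2/B$. The oracle also does at least as well as every fine-tune-then-rectify design, because $A_q(j)/(s-j)\ge1/\int_0^sA_q^{-1}$.

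For deterministic curves, a fixed design attains (2) up to rounding. Knowing the curves allows nothing better.

**Proposition 1.** *Fix nonincreasing sequences $A_q(0),A_q(1),\ldots$ in $(0,1]$. There is a family of instances with these curves on which every policy has worst-case weighted mean squared error at least $\mathrm{Opt}(B)$.*

### 2.3 Online Learning Framework and Regret

For $\beta\ge1$, we compare a policy with budget $B$ against the oracle with budget $B/\beta$:
$$\mathcal R_\beta(B)=\frac{B}{Q^2}\left[\sum_q w_q\,\mathrm E(\hat\theta_q-\theta_q)^2-\mathrm{Opt}(B/\beta)\right].$$
The unit $Q^2/B$ is the order of the error of uniform human-only sampling. A policy *attains the factor $\beta$* if $\limsup\mathcal R_\beta\le0$ uniformly over the instances considered. When difficulties are bounded away from zero, its error is then at most $(1+o(1))\,\mathrm{Opt}(B/\beta)$.

## 3. Algorithm Design and Regret Analysis

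### 3.1 Noise-Free Case: One Task at a Fixed Price

Inserting the current difficulty into the Neyman index can fail badly. Take two tasks with unit weights and costs, divisible labels, and budget 2. Let $A_1\equiv1$, and let $A_2$ drop from $1$ to $\tau^2/4$ at a small count $\tau$. The index $A_q(t)/t^2$ abandons task 2 at the drop, leaving error $1/\tau$. Uniform allocation has total error at most 2.

A better index tracks the precision already collected. For a positive nonincreasing difficulty $v$ on $[0,\infty)$, define the precision $I$ and two *clocks*:
$$I(t)=\int_0^t\frac{ds}{v(s)},\qquad H^{\mathrm R}(t)=\int_0^tI(s)\,ds,\qquad H^{\mathrm S}(t)=\frac12\left(\int_0^t\frac{ds}{\sqrt{v(s)}}\right)^2. \tag{3}$$
If $v\equiv A$, both clocks equal $t^2/(2A)$. Let $U$ be a random variable on $[1/2,2/\beta^*]$ with
$$\mathrm P(U\le u)=(\beta^*-1)\bigl(2e^{u-1/2}-1\bigr). \tag{4}$$
This law has an atom at $1/2$, and it has total mass one by (1).

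**Lemma 1.** *Fix a price $p>0$ per label.*

*(a) If $N$ solves $pH^{\mathrm R}(N)=U$, then $\mathrm E\bigl[1/I(N)+pN\bigr]\le\inf_{s>0}\{1/I(s)+\beta^*ps\}$.*

*(b) If $N$ solves $pH^{\mathrm S}(N)=3/2$, then $\frac43pN\le\inf_{s>0}\{1/I(s)+\frac43ps\}$.*

*Proof.* Replacing $v(t)$ by $p\,v(t/p)$, we may take $p=1$. Write $H=H^{\mathrm R}$. We first show that
$$H\!\left(s+\frac1{\beta I(s)}\right)\ge\frac2\beta\qquad\text{for all }s,\beta>0. \tag{5}$$
The function $I$ is convex with $I(0)=0$. Its supporting line at $s$ has slope $J=1/v(s)$ and crosses zero at $s-I(s)/J\ge0$. Integrating this line shows that the left side of (5) is at least
$$\frac J2\left(\frac{I(s)}J+\frac1{\beta I(s)}\right)^2\ge\frac2\beta .$$

(a) Put $\beta=\beta^*$, and define $t_1,t_2$ by $H(t_1)=1/2$ and $H(t_2)=2/\beta$. The distribution function $F$ of $N$ jumps by $\beta-1$ at $t_1$. On $(t_1,t_2)$ it satisfies $F'=(F+\beta-1)I$. Hence
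$$\mathrm E\frac1{I(N)}=\frac{\beta-1}{I(t_1)}+\int_{t_1}^{t_2}(F+\beta-1),\qquad \mathrm EN=t_1+\int_{t_1}^{t_2}(1-F).$$
Convexity gives $1/2=H(t_1)\le t_1I(t_1)/2$, so $1/I(t_1)\le t_1$. The two expectations therefore sum to at most $\beta t_2$. By (5), $\beta t_2\le\beta s+1/I(s)$ for every $s$.

(b) Since $v$ is nonincreasing,
$$H^{\mathrm S}(t)=\iint_{0<x<y<t}\frac{dx\,dy}{\sqrt{v(x)v(y)}}\ \ge\ \iint_{0<x<y<t}\frac{dx\,dy}{v(x)}=H(t).$$
Thus $H(N)\le3/2$. Apply (5) with $\beta=4/3$. ∎

### 3.2 Index Construction

The policy estimates each curve in blocks of $m\ge2$ labels. Put $\delta=mQ/B$ and assume $\delta\le1/(8\kappa)$.

After block $k$ of task $q$, compute the sample variance of $Y-\lambda f_{q,j}(X)$ on that block for every $j\le(k-1)m$ and $\lambda\in[0,1]$. Let $\hat a_{q,k}$ be the smallest value.

Block 1 uses $\lambda=0$ and has *working difficulty* $v_{q,1}=1$. Block $k\ge2$ uses the pair $(j,\lambda)$ that attained $\min_{i<k}\hat a_{q,i}$. Its working difficulty is this minimum projected onto $[\delta^2,1]$:
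$$v_{q,k}=\Pi_{[\delta^2,1]}\Bigl(\min_{i<k}\hat a_{q,i}\Bigr).$$
These values define a nonincreasing step function $v_q$ of the label count. Let $Z_{q,i}$ denote label $i$ rectified with the pair used in its block.

### 3.3 Algorithm Description

The Precision-Clock policy has a randomized version, PC-R, and a variance-stabilized version, PC-S. Both compute their clocks from $v_q$ by (3).

| Version | Clock $H_q$ | Multiplier $U_q$ | Weight $\omega_{q,i}$ of a label in block $k$ |
|---|---|---|---|
| PC-R | $H^{\mathrm R}$ | independent draw from (4) | $1/v_{q,k}$ |
| PC-S | $H^{\mathrm S}$ | $3/2$ | $1/\sqrt{v_{q,k}}$ |

**Algorithm 1 (Precision-Clock).**

1. Set $n_q=0$ and choose $U_q$ for every task.
2. While the remaining budget is at least $\max_qc_q$, buy one label for a task maximizing
$$\frac{w_qU_q}{c_q\,H_q(n_q)} .$$
Update its count, its learner, and, at the end of a block, its working difficulty.
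3. Report $\hat\theta_q=\sum_{i\le n_q}\omega_{q,i}Z_{q,i}\big/\sum_{i\le n_q}\omega_{q,i}$.

### 3.4 Regret Analysis

Below, $C$ denotes constants that depend only on $\kappa$, and $C_\delta$ denotes constants of the form $C\delta^{-C}$. Put $K=\lceil4\kappa^2/\delta^2\rceil$ and $\varepsilon=\sqrt{(\ln m)/m}$, and define
$$\eta=\max_q\sup_{k\ge1}\mathrm E\bigl|A_q(km)-\mathrm EA_q(km)\bigr|,\qquad g=\frac1Q\sum_q\mathrm E\bigl[A_q(0)-A_q(Km)\bigr].$$

The quantity $g$ is the average improvement of the AI. The quantity $\eta$ measures how much a curve varies between training samples, and we call the curves *reproducible* when $\eta\to0$. For example, suppose that replacing one labeled pair changes $A_q(j)$ by at most $L/j$. The Efron–Stein inequality then gives $\eta\le L/\sqrt m$. Frozen instances have $\eta=g=0$.

**Theorem 1.** *On every instance, PC-R satisfies*
$$\mathcal R_{\beta^*}(B)\le C\delta+C_\delta\bigl(\varepsilon+\eta+Q^{-1/2}\bigr)^{1/4}.$$

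Letting $\delta\to0$ slowly, PC-R attains the factor $\beta^*$ on reproducible curves as $Q\to\infty$ and $B/Q\to\infty$. No relation between these two growth rates is needed.

**Theorem 2.** *Let $\rho=C\delta+C_\delta(\varepsilon+\min\{\eta,Q^{-1/2}\})^{1/4}$. On every instance, PC-S satisfies*
$$\mathcal R_{4/3}(B)\le\rho\qquad\text{and}\qquad\mathcal R_1(B)\le\rho+C\sqrt g .$$

Thus the factor $4/3$ holds for arbitrary learners in large portfolios, and for reproducible curves with any number of tasks. On frozen instances, PC-S attains the factor 1.

**Corollary 1.** *There is a policy, spending at most $(1+C_\delta Q^{-1/2})B$, whose error obeys the bound of Theorem 1 on every instance and the bound $\mathcal R_1(B)\le C\delta+C_\delta\varepsilon^{1/4}$ on frozen instances.*

**Corollary 2.** *Fix $\delta$, and let $m\to\infty$ and $\eta\to0$. For PC-R, also let $Q\to\infty$. Write $v_{q,(i)}$ for the working difficulty of label $i$. For each task, the interval*
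$$\hat\theta_q\ \pm\ z_{1-\alpha/2}\,\frac{\bigl(\sum_{i\le n_q}\omega_{q,i}^2v_{q,(i)}\bigr)^{1/2}}{\sum_{i\le n_q}\omega_{q,i}}$$
*has asymptotic coverage at least $1-\alpha$.*

The proof of the theorems, in Appendix EC.1, has three steps. Step I shows that the shared budget acts like a deterministic price. Step II bounds the actual error at that price. Step III sums Lemma 1 over tasks, and the price terms cancel.

## 4. Lower Bounds

**Theorem 3.** *Let $w_q=c_q=1$. Take suprema over instances with deterministic curves, and allow arbitrary policies and estimators.*

*(a) For $1\le\beta<\beta^*$, as $Q\to\infty$ and $B/Q\to\infty$, every sequence of policies has*
$$\liminf\ \sup\mathcal R_\beta(B)\ge\beta^*-\beta .$$

*(b) Let $Q=2$ and $B\to\infty$. If a sequence of policies attains the factor 1 on frozen instances, then $\liminf\sup\mathcal R_\beta(B)>0$ for every $1\le\beta<4/3$.*

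*Proof.* Let $Y_q=\theta_q+X_q$ with $X_q\sim N(0,1)$. The learner has a threshold $j_q$: it returns $f_{q,j}=0$ for $j<j_q$, and $f_{q,j}(x)=x$ otherwise. The curve therefore drops from 1 to 0 at $j_q$.

Give the $\theta_q$ independent $N(0,1)$ priors, and reveal the thresholds when sampling ends. The likelihood factors across tasks under any policy. Hence the posterior variance of $\theta_q$ is $1/(n_q+1)$ whenever $n_q<j_q$. In all other cases we bound it below by zero.

(a) Put $t^*=2/\sqrt{\beta^*}$. Draw $\tau_q\in[1,t^*]\cup\{\infty\}$ independently, with survival function
$$S(t)=\begin{cases}1,&t\le1,\\ t\,e^{(1-t^2)/2},&1\le t\le t^*,\\ z:=S(t^*),&t\ge t^*.\end{cases}$$
Set $j_q=\lceil h\tau_q\rceil$, for a scale $h$ chosen below.

*The policy's error.* Let $\Phi(t)=\int_0^tS+S(t)/t$. It equals $t+1/t$ on $(0,1]$, equals 2 on $[1,t^*]$, and increases afterwards. Thus $\Phi\ge2$.

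Fix the means, the data streams, the policy's seed, and all thresholds except $j_q$. Let $ht$ be the count that task $q$ would receive if $\tau_q=\infty$. If $\tau_q>t$, the run is unchanged and the posterior variance is $1/(ht+1)$. If $\tau_q\le t$, the run is unchanged until the threshold is reached, so $n_q\ge h\tau_q$. Averaging over $\tau_q$ gives
$$h\,\mathrm E(\hat\theta_q-\theta_q)^2+\frac{\mathrm En_q}h\ \ge\ \inf_{t\ge0}\left\{\frac{S(t)}{t+1/h}+\int_0^tS\right\}\ \ge\ \inf_{t\ge0}\Phi\!\left(t+\frac1h\right)-\frac1h\ \ge\ 2-\frac1h. \tag{6}$$

*The oracle's error.* Consider the plan that buys $j_q+1$ labels if $\tau_q<\infty$, and $h/\sqrt{\beta^*}$ labels otherwise. Per task, its expected cost is at most $bh+2$ and its expected error is $y/h$, where
$$b=\mathrm E[\tau_q;\tau_q<\infty]+z/\sqrt{\beta^*},\qquad y=z\sqrt{\beta^*}.$$
By (1),
$$y+\beta^*b=\beta^*\,\mathrm E\min\{\tau_q,t^*\}=\beta^*\bigl(2-e^{1/2-2/\beta^*}\bigr)=2. \tag{7}$$
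Equation (1) also gives $y=4(1-1/\beta^*)$. Hence $b=(4-2\beta^*)/(\beta^*)^2>1$.

*Comparison.* Choose $\beta'\in(\beta,\beta^*)$ and define $h$ by $B=\beta'bhQ$, so that $h\to\infty$. By the law of large numbers, the plan fits within $B/\beta$ with probability tending to one. Otherwise, uniform allocation has error at most $\beta Q^2/B$. The prior mean of $\mathrm{Opt}(B/\beta)$ is therefore at most $yQ/h+o(Q^2/B)$.

Summing (6) over tasks bounds the policy's Bayes risk below by $(Q/h)(2-\beta'b-1/h)$. By (7),
$$\sup\mathcal R_\beta\ge\beta'b\,(2-\beta'b-y)-o(1)=\beta'b^2(\beta^*-\beta')-o(1).$$
Letting $\beta'\downarrow\beta$ proves (a).

(b) With $j_1=j_2=\infty$, the instance is frozen and $\mathrm{Opt}(B)=4/B$. Attaining the factor 1 implies
$$\mathrm E\left[\frac1{n_1+1}+\frac1{n_2+1}\right]\le\frac{4+o(1)}B .$$
Since $n_1+n_2\le B$, this forces $n_1/B\to1/2$ in probability.

Choose $\gamma>0$ with $3/4+2\gamma<1/\beta$, and change $j_1$ to $\lceil(1/2+\gamma)B\rceil$. With probability tending to one, the threshold is never reached. The Bayes risk is thus at least $(4-o(1))/B$. The oracle buys $j_1+1$ labels for task 1 and spends the rest on task 2. Its error is at most $(1+o(1))/((1/4+\gamma)B)$, which proves (b). ∎

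The proof is unchanged if the policy is told $\theta_q$ on reaching the threshold. Before the threshold, training on any subset of the labels returns the zero predictor. Cross-fitting therefore cannot evade these bounds.

## 5. Conclusion

When oversight also trains the AI, learning the allocation has a first-order cost. For large portfolios with reproducible curves, the worst-case budget factor is exactly $\beta^*$, and an index policy attains it.

The bounds identify limiting factors, and their constants are too large to be informative at a few dozen labels per task. Without reproducibility, we locate the optimal factor only in $[\beta^*,4/3]$. Our oracle trains in a single pass. For stable learners, cross-fitting could give a stronger oracle, whose exact factor is open. Transfer between tasks through one shared model also lies outside our analysis.

## Supplementary Appendix

### EC.1 Proof of Theorems 1 and 2

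Generate each task's infinite stream in advance. Its checkpoints, working difficulties, and rectified labels depend on that stream alone. They do not depend on the multipliers or the allocation.

Measure counts in units of $n=B/Q$. Block $k$ then occupies $[(k-1)\delta,k\delta)$, and the true curve is $a_q(t)=A_q(nt)$. Both clocks scale by $n^2$, so the selections are unchanged. Put $T=K\delta\ge4\kappa^2/\delta$. We omit $q$ when treating one task.

#### Step I: Working Difficulties and the Common Price

Let $r$ be the largest absolute difference between a sample variance used in blocks $1,\ldots,K+1$ and its population value.

For a fixed block and checkpoint, this difference is quadratic in $\lambda$. Its supremum is therefore at most a constant times its maximum over $\lambda\in\{0,\frac12,1\}$. Each checkpoint is independent of the block on which it is evaluated. Bernstein's inequality for sub-exponential variables bounds each such difference's tail at $x$ by $C\exp(-m\min\{x,x^2\}/C)$. A union bound over at most $3(K+1)(Km+1)$ terms gives
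$$\mathrm Er\le C_\delta\varepsilon .$$

Let $\sigma_k^2$ be the conditional variance of a rectified label in block $k$, and put $\tilde a=\max\{a,\delta^2\}$. Minima and projections are 1-Lipschitz. Hence, for $2\le k\le K$,
$$\bigl|v_k-\tilde a((k-2)\delta)\bigr|\le r,\qquad 0\le\sigma_k^2-a((k-2)\delta)\le2r. \tag{8}$$
Since $\sigma_1^2\le1=v_1$, we have $\sigma_k^2\le v_k+3r$ for all $k\le K$.

Define a deterministic reference by $v_1^0=1$ and $v_k^0=\max\{\mathrm Ea((k-2)\delta),\delta^2\}$. With $\|\cdot\|$ denoting the maximum over $k\le K$, (8) gives
$$\mathrm E\|v-v^0\|\le C_\delta(\varepsilon+\eta). \tag{9}$$

For a level $\ell\ge0$, define $N_q(\ell)$ by $H_q(N_q(\ell))=\ell U_qw_q/c_q$. Let $D(\ell)=Q^{-1}\sum_qc_qN_q(\ell)$ be the average spending at that level. Both clocks satisfy $t\le H'(t)\le t/\delta^2$, and $U_q\in[1/2,2]$. Therefore
$$\delta\sqrt{\ell w_q/c_q}\le N_q(\ell)\le2\sqrt{\ell w_q/c_q}. \tag{10}$$

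Let $\hat\ell=\min_qc_qH_q(n_q/n)/(w_qU_q)$ at termination. The algorithm always selects the smallest such ratio, and that minimum never decreases. Thus
$$N_q(\hat\ell)\le n_q/n\le N_q(\hat\ell)+1/n .$$
Less than $\kappa$ of the budget remains, so $1-2\kappa/n\le D(\hat\ell)\le1$. Here $n=m/\delta\ge16\kappa$.

Define the deterministic level $\bar\ell$ by $\mathrm ED(\bar\ell)=1$. By (10), both $\sqrt{\hat\ell}$ and $\sqrt{\bar\ell}$ lie in $[1/(4\kappa),\kappa/\delta]$. On this range, the bounds on $H'$ give three facts:

- $N_q(\ell)\in[\delta/(4\kappa^2),\,2\kappa^2/\delta]$;
- the slope of $N_q$ in $\ell$ lies between $1/C_\delta$ and $C_\delta$;
- $N_q(\ell)$ is $C_\delta$-Lipschitz in $(v_1,\ldots,v_K)$.

It follows that $|\hat\ell-\bar\ell|\le C_\delta(|D(\bar\ell)-1|+1/n)$. Independence across tasks gives $\mathrm E|D(\bar\ell)-1|\le C_\delta Q^{-1/2}$. For PC-S the multipliers are constant, so (9) also gives $\mathrm E|D(\bar\ell)-1|\le C_\delta(\varepsilon+\eta)$.

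Set $\zeta=\varepsilon+\eta+Q^{-1/2}$ for PC-R, and $\zeta=\varepsilon+\min\{\eta,Q^{-1/2}\}$ for PC-S. Write $N_q=N_q(\bar\ell)$, and define the price $p_q=c_q/(\bar\ell w_q)\in[\delta^2/\kappa^4,16\kappa^4]$. We have shown
$$p_qH_q(N_q)=U_q,\qquad \sum_qc_q\mathrm EN_q=Q,\qquad \mathrm E|n_q/n-N_q|\le C_\delta\zeta. \tag{11}$$

#### Step II: From Counts to Mean Squared Error

The variables $Z_i-\theta$ are martingale differences with uniformly bounded eighth moments. Let $G$ be the piecewise linear function with $G(i/n)=n^{-1/2}\sum_{j\le i}(Z_j-\theta)$. Burkholder's and Minkowski's inequalities give
$$\mathrm E|G(t)-G(s)|^8\le C|t-s|^4 .$$
By Kolmogorov's criterion (Revuz and Yor 1999, Theorem I.2.1), this bound controls the eighth moment of every Hölder seminorm of exponent below $3/8$. After rescaling $[0,T]$ to $[0,1]$,
$$\Gamma:=\sup_{0\le s<t\le T}\frac{|G(t)-G(s)|}{|t-s|^{1/4}}\qquad\text{satisfies}\qquad\mathrm E\Gamma^8\le C_\delta .$$

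For $t\in[\delta/(4\kappa^2),T]$ and $v\in[\delta^2,1]^K$, define
$$\mathcal E(t,v)=\frac{\int_0^t\omega\,dG}{\int_0^t\omega\,ds},$$
where $\omega=1/v$ for PC-R and $\omega=1/\sqrt v$ for PC-S. Then $\sqrt n(\hat\theta-\theta)=\mathcal E(n_q/n,v)$.

The numerator is a weighted sum of at most $K$ increments of $G$, and the denominator is at least $t$. With $\Delta=|t-t'|+\|v-v'\|$, we therefore have on every sample path
$$|\mathcal E(t,v)|\le C_\delta\Gamma,\qquad|\mathcal E(t,v)-\mathcal E(t',v')|\le C_\delta\Gamma\Delta^{1/4}. \tag{12}$$
For random arguments with any dependence on $G$, Hölder's inequality gives
$$\bigl|\mathrm E\mathcal E(t,v)^2-\mathrm E\mathcal E(t',v')^2\bigr|\le C_\delta(\mathrm E\Gamma^{8/3})^{3/4}(\mathrm E\Delta)^{1/4}\le C_\delta(\mathrm E\Delta)^{1/4}. \tag{13}$$

*PC-R.* Let $N^0$ and $I^0$ be the count at level $\bar\ell$ and the precision computed from $v^0$. The count $N^0$ depends only on $U$, which is independent of the stream. Orthogonality of martingale differences, the bound $\sigma^2\le v+3r$, and (9) give
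$$\mathrm E\mathcal E(N^0,v^0)^2\le\mathrm E\frac{\int_0^{N^0}\sigma^2/(v^0)^2}{I^0(N^0)^2}\le\mathrm E\frac1{I^0(N^0)}+C_\delta\zeta\le\mathrm E\frac1{I(N)}+C_\delta\zeta .$$
The first inequality allows for a fractional last label, whose squared fraction is at most the fraction. The last uses the Lipschitz bounds of Step I. By (9), (11), and (13),
$$n\,\mathrm E(\hat\theta-\theta)^2\le\mathrm E[1/I(N)]+C_\delta\zeta^{1/4}. \tag{14}$$

*PC-S.* The denominator $\int_0^Nv^{-1/2}=\sqrt{3/p}$ is deterministic. The weight of each label, and the fraction of it that falls before $N$, are determined by earlier labels. Orthogonality gives
$$\mathrm E\mathcal E(N,v)^2\le\frac p3\,\mathrm E\int_0^N\frac{\sigma^2}v\le\frac p3\,\mathrm EN+C_\delta\varepsilon .$$
By (11) and (13),
$$n\,\mathrm E(\hat\theta-\theta)^2\le\tfrac p3\,\mathrm EN+C_\delta\zeta^{1/4}. \tag{15}$$

#### Step III: From Prices to Regret

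Define $L(s)=1/\int_0^sa^{-1}$ and $\psi(x)=\inf_{s>0}\{L(s)+xs\}$. Since $a\le1$, we have $\psi(x)\le2\sqrt x$. The infimum may therefore be restricted to $s\le2/\sqrt x$. For $x\ge p$, every such $s$ satisfies $s+3\delta\le T$.

Fix such an $s$. By (8) and monotonicity, $v(t+2\delta)\le(1+r/\delta^2)\,\tilde a(t)$ for $t<s+\delta$. Moreover,
$$\int_0^{s+\delta}\tilde a^{-1}\ge\min\{1/L(s),\,1/\delta\}.$$
Indeed, either $\tilde a=a$ on $[0,s]$, or $\tilde a=\delta^2$ on $[s,s+\delta]$. The integral is also at least $\delta$. Together these facts give
$$1/I(s+3\delta)\le L(s)+\delta+r/\delta^3. \tag{16}$$

Let $\beta=\beta^*$ for PC-R and $\beta=4/3$ for PC-S. Conditionally on the stream, apply Lemma 1 to $v$ with comparison point $s+3\delta$. Combining it with (16) and with (14) or (15) yields
$$n\,\mathrm E(\hat\theta_q-\theta_q)^2+p_q\mathrm EN_q\le\mathrm E\psi_q(\beta p_q)+C\delta+C_\delta\zeta^{1/4}. \tag{17}$$

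Multiply by $w_q$ and sum over tasks. By (11), the price terms on the left total $Q/\bar\ell$. On the right, every oracle plan $(t_q)$ for budget $B/\beta$ satisfies $\sum_qc_qt_q\le Q/\beta$, so
$$\sum_qw_q\psi_q(\beta p_q)\le\sum_qw_qL_q(t_q)+Q/\bar\ell .$$
The price terms cancel. Taking the infimum over plans and then expectations gives
$$n\sum_qw_q\mathrm E(\hat\theta_q-\theta_q)^2\le n\,\mathrm{Opt}(B/\beta)+Q\bigl(C\delta+C_\delta\zeta^{1/4}\bigr).$$
Dividing by $Q$ proves Theorem 1 and the first bound of Theorem 2.

For the second bound, put $x=p/3$. Under PC-S, $\int_0^Nv^{-1/2}=x^{-1/2}$, so $N\le\delta+\sqrt{v_2/x}$. By (8), $v_2\le a(0)+\delta^2+r$. Since $2/\sqrt x\le T$, we also have $\psi(x)\ge2\sqrt{x\,a(T)}$. Hence
$$2xN\le\psi(x)+C\Bigl(\delta+\sqrt r+\sqrt{a(0)-a(T)}\Bigr).$$
With (15), this gives (17) with price $p_q/3$, factor $\beta=1$, and the extra term $C\,\mathrm E\sqrt{a_q(0)-a_q(T)}$. Summing as before and applying Jensen's inequality completes the proof. ∎

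### EC.2 Proofs of the Corollaries

*Corollary 1.* Draw $\lceil\sqrt Q\rceil$ tasks uniformly with replacement. For each draw, run a separate copy of the learner on $K+1$ blocks of fresh labels. This costs at most $C_\delta Q^{-1/2}B$.

Let $\hat g$ be the average of $\hat a_1-\hat a_{K+1}$ over these runs. Each term is within $2r$ of the corresponding value of $A(0)-A(Km)$. Those values are i.i.d. in $[0,1]$ with mean $g$. Thus $\mathrm E|\hat g-g|\le C_\delta\varepsilon+Q^{-1/4}$.

Discard these labels. Run PC-S with budget $B$ if $\hat g\le\delta^2$, and PC-R otherwise. The choice is independent of the main run. If $\pi$ is the probability of choosing PC-S, then
$$\pi\sqrt g\le\sqrt{\pi g}\le\bigl(\delta^2+C_\delta\varepsilon+Q^{-1/4}\bigr)^{1/2}.$$
Since $\mathcal R_{\beta^*}\le\mathcal R_1$, Theorems 1 and 2 give the first claim.

On frozen instances, $\mathrm E|\hat g|\le C_\delta\varepsilon$, so Markov's inequality gives $1-\pi\le C_\delta\varepsilon$. By (12), the normalized error of PC-R is at most $C_\delta$. Theorem 2 now gives the second claim. ∎

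*Corollary 2.* For either version, let $N^0$ and $\omega^0$ be computed from $v^0$. By (9), (11), and (12),
$$\sqrt n(\hat\theta-\theta)=\mathcal E(N^0,v^0)+o_P(1).$$
Likewise, $n$ times the squared standard error equals $s_0^2+o_P(1)$, where
$$s_0^2=\frac{\int_0^{N^0}(\omega^0)^2v^0}{\bigl(\int_0^{N^0}\omega^0\bigr)^2}\ge\frac1{C_\delta}.$$
Given $U$, the variable $\mathcal E(N^0,v^0)$ is a martingale sum with deterministic weights of order $n^{-1/2}$ and bounded eighth moments. Lindeberg's condition therefore holds. By (8), its predictable variance is within $o_P(1)$ of a constant that is at most $s_0^2$.

Apply the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) along subsequences on which these constants converge. Averaging over $U$ gives the claim. ∎

### EC.3 Proof of Proposition 1

Let $X_q$ be a standard Brownian path on $[0,1]$. Set $Y_q=\theta_q+X_q(1)$ and $f_{q,j}(X_q)=X_q(1-A_q(j))$. Then
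$$\mathrm{Var}(Y_q-\lambda f_{q,j})=A_q(j)+(1-\lambda)^2(1-A_q(j)),$$
so the curves are as prescribed.

At label $i$, the observed predictions have a law free of $\theta_q$. They are independent of $Y_{q,i}-f_{q,i-1}(X_{q,i})$, which is $N(\theta_q,A_q(i-1))$. Under independent $N(0,\nu)$ priors, every policy therefore ends with posterior variances
$$\left(\int_0^{n_q}A_q^{-1}+\frac1\nu\right)^{-1}.$$
Its Bayes risk is at least the minimum of their weighted sum over the finitely many feasible integer allocations. As $\nu\to\infty$, this minimum tends to a value of at least $\mathrm{Opt}(B)$. ∎
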